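# The uniform oracle property of the generalized outcome-adaptive lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized outcome-adaptive lasso (GOAL) selects covariates for a propensity score through their association with the outcome. Its oracle property is known for a fixed model of fixed dimension. We prove an oracle property that holds uniformly, with no lower bound on the nonzero coefficients and no model for the treatment. Conditionally on the selected set, which may remain random in the limit, GOAL behaves like the maximum likelihood estimator on a set chosen in advance. The number of covariates may be proportional to the sample size $n$. The number of non-negligible outcome coefficients may be $o(\sqrt n)$, up to a logarithmic factor for non-Gaussian errors. We show that this range cannot be enlarged, and we find the exact growth rate of the weight exponent that uniformity requires.

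## 1 Introduction

Consider $n$ independent copies of $(X,A,Y)$, with covariates $X\in\mathbb R^p$, treatment $A\in\{0,1\}$ and outcome $Y$. The propensity score is $e(X)=P(A=1\mid X)$. Put $\phi(x)=\log(1+\exp x)$ and $\ell_n(\alpha)=\sum_i\{\phi(X_i^T\alpha)-A_iX_i^T\alpha\}$. The GOAL estimator of Baldé et al. (2023) is

$$\hat\alpha\in\arg\min_\alpha\Big\{\ell_n(\alpha)+\lambda_1\sum_{j=1}^p\hat w_j|\alpha_j|+\lambda_2\|\alpha\|^2\Big\},\qquad \hat w_j=|\hat\beta_j|^{-\gamma}.$$

Here $\lambda_1>0$, $\lambda_2\ge0$, $\gamma>1$, and $\hat\beta$ is the coefficient of $X$ in the least squares regression of $Y$ on $(A,X)$. Taking $\lambda_2=0$ gives the outcome-adaptive lasso (OAL) of Shortreed and Ertefaie (2017).

Shortreed and Ertefaie (2017) and Baldé (2023) gave oracle theorems for OAL and GOAL under a fixed distribution. Nakashima et al. (2026) treated a mixed-effects version, assuming that the reduced propensity model is correct. In growing dimension, Zou and Zhang (2009) studied the adaptive elastic net for linear models, and Tang et al. (2023) combined screening with outcome-adaptive selection.

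These results concern coefficients large enough for the selected set to become deterministic. Weak confounders violate this requirement. For the ordinary adaptive lasso, the oracle approximation is known to break down without it (Pötscher and Schneider, 2009; see also Leeb and Pötscher, 2006).

We show that GOAL can dispense with the requirement, because the set it retains is asymptotically independent of the entire sample of covariates and treatments. The proof uses a central limit theorem in total variation for thresholding patterns, which requires no smoothness of the error distribution.

## 2 Statistical theory

The distribution, the dimension and the tuning parameters may all depend on $n$. Let $\beta$ be the outcome coefficient in (C.2) below. Then $\mathcal A=\{j:\beta_j\neq0\}$ indexes the confounders and the pure outcome predictors. Define

$$\tau=\Big(\frac{\lambda_1}{2n}\Big)^{1/\gamma},\qquad \hat M=\{j:|\hat\beta_j|>\tau\}=\{j:\lambda_1\hat w_j<2n\},\qquad T=\{j:|\beta_j|>\tau/2\}.$$

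We call $\hat M$ the retained set. Let $s=\max(|T|,1)$ and $D=(X_i,A_i)_{i\le n}$.

For an index set $M$, let $\tilde\alpha(M)$ minimize $\ell_n$, and let $\alpha^\circ(M)$ minimize $E\ell_n$, over vectors supported on $M$. These are the oracle estimator for $M$ and its target (White, 1982; Berk et al., 2013). With $\eta=X^T\alpha^\circ(M)$, put

$$H_M=E\{\phi''(\eta)X_MX_M^T\},\quad V_M=E[\{A-\phi'(\eta)\}^2X_MX_M^T],\quad \sigma_M^2(u)=u^TH_M^{-1}V_MH_M^{-1}u .$$

We write $\mathcal L$ for a law, $d_{TV}$ for total variation distance and $\mathbb P_n$ for a sample mean. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\psi_2}$ are the Euclidean or operator norm, the Frobenius norm and the sub-Gaussian norm.

**Theorem 1.** *Fix $K\geq1$. There are $c_0,C_0>0$, depending only on $K$, for which the following holds. Suppose that:*

**(C.1)** *The matrix $\Sigma=E(XX^T)$ has unit diagonal, $\Sigma\succeq I/K$ and $(\Sigma^{-1})_{TT}\succeq I/K$. Moreover $\mathbf F=E[e(X)\{1-e(X)\}XX^T]\succeq\Sigma/K$, and $\|v^TX\|_{\psi_2}\le K(v^T\Sigma v)^{1/2}$ for all $v$.*

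**(C.2)** *$Y=\beta_AA+X^T\beta+\epsilon$, where, given $(X,A)$, the error has mean zero, variance at least $1/K$, and $E\exp(\epsilon^2/K)\le2$. Also $p\le c_0n$ and $s^2(\log n)^5/n\to0$. If $\epsilon$ is conditionally Gaussian, $s^2/n\to0$ is enough.*

**(C.3)** *$n\tau^2\to\infty$, $n\tau^2\ge C_0\log p$, and*

$$R_n=\sum_{j\in T}\min\Big\{n\Big(\frac{2\tau}{|\beta_j|}\Big)^{2\gamma},\ \frac{\sqrt n\,\tau\log n}{\gamma}\Big\}\to0 .$$

**(C.4)** *$\lambda_2=o(\sqrt n)$.*

*Then GOAL has the following properties.*

1. *Consistency in variable selection. With probability tending to one, $\hat\alpha$ vanishes outside $\hat M$ and $\{j:|\beta_j|\ge2\tau\}\subseteq\hat M\subseteq T\subseteq\mathcal A$. Moreover $\max_jP(j\in\hat M,\ \hat\alpha_j=0)\to0$.*

2. *Oracle equivalence. We have $\sqrt n\|\hat\alpha-\tilde\alpha(\hat M)\|\to_p0$ and*
$$d_{TV}\{\mathcal L(\hat M,D),\ \mathcal L(\hat M)\otimes\mathcal L(D)\}\to0.\tag{1}$$

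3. *Asymptotic normality given the selection:*
$$\sum_{M\ne\emptyset}P(\hat M=M)\sup_{u\ne0,\,x}\left|P\left\{\frac{\sqrt n\,u^T\{\hat\alpha-\alpha^\circ(M)\}_M}{\sigma_M(u)}\le x\ \middle|\ \hat M=M\right\}-\Phi(x)\right|\to0 .$$
*This remains true when $H_M$ and $V_M$ are replaced by their sample versions at $\hat\alpha$.*

The two terms in $R_n$ correspond to two uses of the theorem.

*Fixed $\gamma$.* For a fixed distribution and fixed $\gamma$, (C.3) follows from the conditions $\lambda_1/\sqrt n\to0$ and $\lambda_1n^{\gamma/2-1}\to\infty$ of Baldé (2023). The support of $\hat\alpha$ then equals $\mathcal A$ with probability tending to one. If $P(A=1\mid X_{\mathcal A})$ is logistic, then $V_{\mathcal A}=H_{\mathcal A}$, and we recover the inverse information matrix of that paper.

*Uniformity.* If

$$\frac{\gamma}{s\sqrt n\,\tau\log n}\to\infty,\tag{2}$$

then $R_n\to0$ whatever the sizes of the $\beta_j$. Since the theorem covers arbitrary sequences of distributions, its conclusions are then uniform over (C.1)–(C.2), for a given bound on $s$. The choice $\tau=n^{-1/2}\log n$, $\gamma=\sqrt n(\log n)^2$, $\lambda_1=2n\tau^\gamma$ satisfies (C.3) without knowledge of $K$ or $s$.

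The condition on $(\Sigma^{-1})_{TT}$ holds if $\|\Sigma\|\le K$. It also holds, with $K\geq 2$, for equicorrelated covariates with $\rho\in[0,1)$ and $s\le p/2$.

**Proof of Theorem 1.** That screening with an asymptotically independent statistic preserves inference is a familiar idea in fixed dimension (Dai et al., 2012). Lemma 1 below adapts the Gaussian interpolation used by Götze (1991) for convex sets and by Chernozhukov et al. (2023) for rectangles.

Constants $c,C>0$ depend only on $K$. We use the following bound (Vershynin, 2012, Remark 5.40, applied to the positive and negative parts of $b$). For independent copies of $(b,W)$ with $|b|\le C$, $W\in\mathbb R^m$ and $\|v^TW\|_{\psi_2}\le C\|v\|$, and for $m+x\le n$,

$$P\big\{\|\mathbb P_n(bWW^T)-E(bWW^T)\|>C\sqrt{(m+x)/n}\big\}\le4\exp(-x).\tag{3}$$

*Step 1: a set fixed in advance.* Let $M$ be nonrandom, with $1\le|M|\le s$. This step needs only $s=O(\sqrt n)$.

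For $\alpha\neq0$, put $U=X^T\alpha/(\alpha^T\Sigma\alpha)^{1/2}$. By (C.1) and Cauchy–Schwarz, $K^{-2}\le E\{e(1-e)|U|\}\,E|U|^3$. Since $E\{\phi(x)-Ax\mid X\}\ge e(1-e)|x|$, it follows that

$$E\ell_n(\alpha)/n\ge c(\alpha^T\Sigma\alpha)^{1/2}.$$

The left side is strictly convex and equals $\log2$ at zero. Thus $\alpha^\circ(M)$ exists, is unique, and satisfies $E\eta^2\le C$. For a large constant $C$ we then have $E(U^21\{|\eta|>C\})\le1/2$, which bounds $H_M$ from below. Also $V_M\succeq\mathbf F_{MM}$. Hence both $H_M$ and $V_M$ lie between $c\Sigma_{MM}$ and $\Sigma_{MM}$.

Put $W=H_M^{-1/2}X_M$ and $\theta=H_M^{1/2}\{\alpha-\alpha^\circ(M)\}_M$. Write $L(\theta)=\ell_n(\alpha)/n$ for $\alpha$ supported on $M$, and let

$$q=-\nabla L(0)=\mathbb P_n[\{A-\phi'(\eta)\}W].$$

Then $Eq=0$ and $E\|q\|^2\le Cs/n$. Separating the $i$th summand of $q$ and conditioning on $W_i$ gives $E(W_i^Tq)^8\le C(s/n)^4$. The sub-Gaussian bound gives $\max_i\|W_i\|=O_p(\sqrt{s+\log n})$. So, on the ball $\mathcal B=\{\theta:\|\theta-q\|\le n^{-1/3}\}$,

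$$\sup_{\theta\in\mathcal B}\max_i|W_i^T\theta|=O_p(n^{-1/12}).\tag{4}$$

By (3) and (4), $\nabla^2L=I+o_p(1)$ uniformly on $\mathcal B$. The sample version of $H_M^{-1/2}V_MH_M^{-1/2}$ is uniformly consistent there for the same reason. Taylor's formula and Cauchy–Schwarz give

$$\|\nabla L(q)\|\le\|\nabla^2L(0)-I\|\,\|q\|+\|\mathbb P_nWW^T\|^{1/2}\{\mathbb P_n(W^Tq)^4\}^{1/2}=O_p(s/n).$$

Suppose that $\nabla^2L\succeq I/2$ on $\mathcal B$. Let $g$ be convex, and $\kappa$-Lipschitz on $\mathcal B$. For $\theta,\theta_0\in\mathcal B$ at distance $r$,

$$(L+g)(\theta)-(L+g)(\theta_0)\ge r^2/4-\{\kappa+\|\nabla L(\theta_0)\|\}r .$$

By convexity, any sphere on which this is positive encloses all minimizers of $L+g$. Apply this first with $g=0$ and $\theta_0=q$, and then with $\theta_0$ equal to the minimizer $\tilde\theta$ of $L$. We obtain

$$\|\tilde\theta-q\|=O_p(s/n),\qquad \|\arg\min(L+g)-\tilde\theta\|\le4\kappa .\tag{5}$$

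The second bound holds simultaneously for all such $g$ with $\kappa\le n^{-1/2}$, on an event that is determined by $D$ and has probability tending to one.

*Step 2: selection.* Let $z=(A,\Sigma^{-1/2}X)$. Condition (C.1) and Cauchy–Schwarz give $E\{e(1-e)\}\ge c$, so $E(aA+v^TX)^2\ge ca^2$. Also $v^T\Sigma v\le2E(aA+v^TX)^2+2a^2$. Therefore $cI\preceq E(zz^T)\preceq CI$.

By (3), if $c_0$ is small, then $G=\sum_iz_iz_i^T$ and every $G-z_iz_i^T$ have eigenvalues in $[cn,Cn]$, except with exponentially small probability.

Let $d_j$ be the $j$th column of $\Sigma^{-1/2}$, preceded by a zero. Then $\|d_j\|\le C$ and

$$\sqrt n(\hat\beta_j-\beta_j)=\sum_ia_{ij}\epsilon_i,\qquad a_{ij}=\sqrt n\,d_j^TG^{-1}z_i .$$

On the preceding event, $\sum_ia_{ij}^2\le C$. Hence, for $C_0$ large,

$$P(\|\hat\beta-\beta\|_\infty>\tau/2\mid D)\le2p\exp(-cn\tau^2)\to0.\tag{6}$$

This proves the inclusions in part 1.

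With probability tending to one, $\sum_i|X_{ij}|<2n$ for every $j$. This sum is a Lipschitz constant of $\ell_n$ in $\alpha_j$. If $j\notin\hat M$, then $\lambda_1\hat w_j\ge2n$, so resetting a nonzero $\alpha_j$ to zero strictly lowers the objective. Thus $\hat\alpha$ vanishes outside $\hat M$.

*Step 3: the law of a thresholding pattern.* An event concerning $\hat M$ may be a union of exponentially many rectangles. The following lemma controls all such unions at once.

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_n$ be independent centred vectors in $\mathbb R^s$ with $\|\zeta_i\|_\infty\le\delta\le1/2$. Suppose that $\xi=\sum_i\zeta_i$ has covariance $\Omega$ with $I/K_1\preceq\Omega\preceq K_1I$, and let $N\sim N(0,\Omega)$. For intervals $I_1,\dots,I_s$, put $\pi(x)=\{j:x_j\notin I_j\}$. Then*

$$d_{TV}\{\mathcal L(\pi(\xi)),\mathcal L(\pi(N))\}\le Cs\delta\{\log(1/\delta)\}^{3/2},$$

*where $C$ depends only on $K_1$.*

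*Proof.* Put $l=\log(1/\delta)$. We may assume $s\delta l^{3/2}\le1/2$, which implies $s\delta\le1$.

We begin with an anti-concentration bound. Esseen's inequality (Tao and Vu, 2006, Lemma 7.17) states that a random vector $Z\in\mathbb R^d$, $d\le2$, satisfies

$$\sup_xP(\|Z-x\|_\infty\le r)\le Cr^d\int_{\|\omega\|\le1/(3r)}|E\exp(\mathrm i\omega^TZ)|\,d\omega .$$

Take $Z=\xi_S$ with $|S|\le2$, and $r\ge\delta$. Symmetrize each summand and use $\cos x\le1-x^2/3$ for $|x|\le1$. This bounds the integrand by $\exp(-\omega^T\Omega_{SS}\omega/3)$. Consequently,

$$\sup_xP(\|\xi_S-x\|_\infty\le r)\le Cr^{|S|}\qquad(|S|\le2,\ r\ge\delta).\tag{7}$$

Let $f:\mathbb R^s\to[0,1]$ be any function of $\pi$. Take $N$ independent of the $\zeta_i$, and define

$$\Psi(t)=Ef(\sqrt{1-t}\,\xi+\sqrt t\,N).$$

At $t=\delta^2$, the argument is within $C\delta\sqrt l$ of $\xi$ in the maximum norm, except with probability $C\delta$. The pattern can then change only if some $\xi_j$ is this close to an endpoint of $I_j$. By (7), $|\Psi(\delta^2)-\Psi(0)|\le Cs\delta\sqrt l$. It remains to bound $\Psi'$ on $[\delta^2,1)$.

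Write $N=K_1^{-1/2}N_0+N_1$, with independent centred Gaussian terms and $N_0$ standard. For fixed $t$, put

$$F(x)=Ef(x+\sqrt{t/K_1}\,N_0),\qquad b=\sqrt{1-t},\qquad y=b\xi+\sqrt t\,N_1,\qquad y^i=y-b\zeta_i .$$

The heat equation gives

$$2\Psi'(t)=E\langle\Omega,\nabla^2F(y)\rangle-b^{-1}E\langle\xi,\nabla F(y)\rangle.$$

Let $\Omega_i=E\zeta_i^{\otimes2}$, $\Lambda_i=E\zeta_i^{\otimes3}$ and $\Lambda=\sum_i\Lambda_i$. With $\zeta_i'$ an independent copy of $\zeta_i$, define

$$\rho_i=E\sup\big\{|\nabla^4F(x)[v_1,v_2,v_3,v_4]|:\ \|x-y^i\|_\infty\le\delta,\ v_k\in\{\zeta_i,\zeta_i'\}\big\}.$$

Since $\zeta_i$ is centred and independent of $y^i$, Taylor expansion at $y^i$ yields

$$\begin{aligned}
b^{-1}E\langle\zeta_i,\nabla F(y)\rangle&=E\langle\Omega_i,\nabla^2F(y^i)\rangle+\tfrac b2E\langle\Lambda_i,\nabla^3F(y^i)\rangle+O(\rho_i),\\
E\langle\Omega_i,\nabla^2F(y)\rangle&=E\langle\Omega_i,\nabla^2F(y^i)\rangle+O(\rho_i),\\
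E\langle\Lambda_i,\nabla^3F(y)\rangle&=E\langle\Lambda_i,\nabla^3F(y^i)\rangle+O(\rho_i).
\end{aligned}$$

Therefore

$$|\Psi'(t)|\le E|\langle\Lambda,\nabla^3F(y)\rangle|+C\sum_i\rho_i.\tag{8}$$

Only coordinates near an endpoint contribute appreciably to these derivatives. Let $J(x,r)$ be the set of $j$ for which $x_j$ is within $r$ of an endpoint of $I_j$. Take $r=\delta+7\sqrt{tl}\le C\sqrt{tl}$. We claim that, if $\|x-x_0\|_\infty\le\delta$ and $B$ is a tensor of order $k\le4$, then

$$|\langle B,\nabla^kF(x)\rangle|\le Ct^{-k/2}\{\|B_{J(x_0,r)}\|_F+\delta^{10}\|B\|_F\},\tag{9}$$

where $B_J$ restricts every index to $J$.

To prove (9), use the Hermite tensor $\mathcal H_k$, for which $E\langle B,\mathcal H_k(N_0)\rangle^2\le k!\|B\|_F^2$ and

$$\langle B,\nabla^kF(x)\rangle=(K_1/t)^{k/2}E\{f(x+\sqrt{t/K_1}\,N_0)\langle B,\mathcal H_k(N_0)\rangle\}.$$

Freeze the arguments of $f$ outside $J(x_0,r)$ at their values in $x_0$. The integrand changes only when $\|N_0\|_\infty>7\sqrt l$, which has probability at most $\delta^{20}$. For the frozen function, all derivatives in the frozen coordinates vanish, so $B$ may be replaced by $B_{J(x_0,r)}$. Applying Cauchy–Schwarz to the two parts proves (9).

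Now let $J=J(y,2r)$. We have

$$E|J|\le Csr,\qquad E|J|^2\le C(sr+s^2r^2).$$

For $t\le1/2$ this follows from (7) by conditioning on $N_1$. For $t>1/2$ it is trivial, because $r\ge1$.

Each slice $\sum_iE(\zeta_{ij}\zeta_i\zeta_i^T)$ of $\Lambda$ lies between $-\delta\Omega$ and $\delta\Omega$. Hence $\|\Lambda_S\|_F\le K_1\delta|S|$ for every set $S$. Next, $J_i=J(y^i,r)$ is independent of $(\zeta_i,\zeta_i')$ and is contained in $J$. Therefore

$$\sum_iE\|\zeta_{i,J_i}\|^4\le\delta^2\sum_{j,k}P(j,k\in J)\sum_iE\zeta_{ij}^2\le K_1\delta^2E|J|^2 .$$

Similarly, $\sum_iE\|\zeta_i\|^4\le K_1\delta^2s^2\le K_1$. Apply (9) in (8), with $x_0=y$ for the first term and $x_0=y^i$ for $\rho_i$. This gives

$$|\Psi'(t)|\le C\big\{s\delta l^{1/2}t^{-1}+s\delta^2l^{1/2}t^{-3/2}+s^2\delta^2l\,t^{-1}+\delta^6\big\}.$$

The integral over $[\delta^2,1]$ is at most $Cs\delta l^{3/2}$, which proves the lemma. $\square$

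*Step 4: independence of the retained set.* If $T$ is empty, Step 2 already proves the theorem, so assume that it is not. Let $\xi=\sqrt n(\hat\beta-\beta)_T$, $v_i=\operatorname{Var}(\epsilon_i\mid X_i,A_i)\in[1/K,K]$ and $B=\sum_iv_iz_iz_i^T$. Given $D$, the covariance of $\xi$ is

$$\Omega_D=(n\,d_j^TG^{-1}BG^{-1}d_k)_{j,k\in T}.$$

The vectors $(d_j)_{j\in T}$ have Gram matrix $(\Sigma^{-1})_{TT}$. So $cI\preceq\Omega_D\preceq CI$ on the eigenvalue event of Step 2. We claim that, for some nonrandom $\Omega$,

$$\|\Omega_D-\Omega\|_F=O_p(s/\sqrt n).\tag{10}$$

Replacing $G$ by $G+I$ changes $\Omega_D$ by $O_p(1/n)$ in operator norm. Let $f$ be the $(j,k)$ entry after this replacement, and let $f_i$ be the same entry with observation $i$ deleted. Put

$$G_i=G+I-z_iz_i^T,\qquad B_i=B-v_iz_iz_i^T,\qquad u_j=nG_i^{-1}d_j,\qquad y_j=\frac{z_i^Tu_j}{1+z_i^TG_i^{-1}z_i}.$$

The Sherman–Morrison formula gives

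$$n(f-f_i)=y_jy_k(v_i+z_i^TG_i^{-1}B_iG_i^{-1}z_i)-y_jz_i^TG_i^{-1}B_iu_k-y_kz_i^TG_i^{-1}B_iu_j .$$

Since $B_i\preceq KG_i$, the first term is at most $K|z_i^Tu_j||z_i^Tu_k|$ in absolute value. The vectors $u_j$ and $G_i^{-1}B_iu_j$ are independent of $z_i$. They have bounded norm, except with exponentially small probability. In all cases $|f|,|f_i|\le Cn$. Thus $E(f-f_i)^2\le C/n^2$. The Efron–Stein inequality, $\operatorname{Var}f\le\sum_iE(f-f_i)^2$, gives $\operatorname{Var}f\le C/n$. Summing over the $s^2$ entries proves (10).

The Sherman–Morrison formula also gives $|a_{ij}|\le\sqrt n|d_j^T(G-z_iz_i^T)^{-1}z_i|$. By a union bound, $\max_{i,j}|a_{ij}|\le C\sqrt{\log n/n}$ with probability tending to one.

Given such a $D$, condition each error on $|\epsilon_i|\le\sqrt{10K\log n}$. This changes the joint law of the errors by $O(n^{-9})$ in total variation. It changes each mean and variance by $O(n^{-5})$. After centring, Lemma 1 applies with $\delta=Cn^{-1/2}\log n$, and its bound is $O\{s(\log n)^{5/2}/\sqrt n\}=o(1)$. For Gaussian errors, $\xi$ is exactly normal given $D$, and neither truncation nor the lemma is needed.

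For covariances with eigenvalues in $[c,C]$, Pinsker's inequality gives

$$d_{TV}\{N(m,\Omega'),N(0,\Omega)\}\le C(\|m\|+\|\Omega'-\Omega\|_F).$$

Finally, $\hat M\cap T=\pi(\xi)$ for the intervals $I_j=\sqrt n([-\tau,\tau]-\beta_j)$. Let $Q$ be the nonrandom law of $\pi(N)$ for $N\sim N(0,\Omega)$. Together with (6) and (10), the preceding bounds show that

$$E\,d_{TV}\{\mathcal L(\hat M\mid D),Q\}\to0 .$$

This proves (1).

*Step 5: the remaining penalty.* We show that

$$\frac{\lambda_1^2\|\hat w_{\hat M}\|^2}{4n}=n\sum_{j\in\hat M}\Big(\frac{\tau}{|\hat\beta_j|}\Big)^{2\gamma}\to_p0.\tag{11}$$

Take $n$ so large that $R_n<1$ and $\sqrt n\tau\ge1$. Split $T$ according to which term attains the minimum in $R_n$.

In the first group, $|\beta_j|>2\tau$. By (6), $|\hat\beta_j|\ge|\beta_j|/2$ throughout this group with probability tending to one. The group then contributes at most $R_n$ to (11).

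If the second group is nonempty, then $\log n\le\gamma$, so the window $(\tau,\tau n^{1/\gamma}]$ has length at most $2\tau\log n/\gamma$. Apply (7) to the truncated errors. The probability that some $|\hat\beta_j|$ of this group lies in the window is at most $C(R_n+s\delta)+o(1)=o(1)$. For Gaussian errors, the normal density gives the same bound without $s\delta$. Coordinates above the window contribute at most $s/n$ in total. This proves (11).

Step 1 applies to every nonrandom sequence $M\subseteq T$, so its probability statements are uniform in $M$. For any events $\mathcal E_M$ determined by $D$, (1) gives

$$\sum_M|P(\mathcal E_M,\ \hat M=M)-P(\mathcal E_M)P(\hat M=M)|\to0.\tag{12}$$

The conclusions of Step 1 therefore hold with $M=\hat M$. On $\mathcal B$, the GOAL penalty divided by $n$ has Lipschitz constant

$$\kappa\le C(\lambda_1\|\hat w_{\hat M}\|+\lambda_2)/n=o_p(n^{-1/2}).$$

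Now (5) completes part 2.

By (5) again, the statistic in part 3 differs from $\sqrt n\,u^TH_M^{-1/2}q/\sigma_M(u)$ by $o_p(1)$ at $M=\hat M$, uniformly in $u$. For nonrandom $M$ and $u$, the latter is a standardized sum with bounded third moments. By the Berry–Esseen theorem, its distribution function is within $C/\sqrt n$ of $\Phi$. Choose $(u,x)$ nearly attaining the supremum for each $M$, and apply (12). This proves part 3. The sample versions of $H_M$ and $V_M$ may be used because of their uniform consistency on $\mathcal B$.

Since $\Phi$ has no atoms, part 3 with coordinate vectors $u$ gives the last assertion of part 1. $\square$

The next result shows that neither (2) nor the range $s=o(\sqrt n)$ can be weakened. Let $U\sim N(0,1)$, and put $h(r)=E\phi''(rU)$, $h_0=h(1)$ and $h_1=E\{U^2\phi''(U)\}$. Stein's identity gives $h_1-h_0=E\{U\phi'''(U)\}<0$.

**Theorem 2.** *Let $X\sim N(0,I_p)$ with $s\le p\le c_0n$, and let $e(X)=\phi'(X^T\alpha^*)$ with $\alpha_j^*=s^{-1/2}1\{j\le s\}$. Let $\epsilon\sim N(0,1)$ be independent of $(X,A)$. Assume (C.4) and the two conditions on $n\tau^2$ in (C.3).*

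1. *Suppose that $s^2/n\to0$ and $\gamma=O(s\sqrt n\,\tau\log n)$. For $\beta_j=\tau n^{1/(3\gamma)}1\{j\le s\}$,*
$$\liminf_nP\Big\{\min_{M\subseteq\mathcal A}\|\hat\alpha-\tilde\alpha(M)\|\ge n^{-2/5}\Big\}>0 .$$
*If $s=1$, the conclusion of part 3 of Theorem 1 also fails.*

2. *Suppose that $s/\sqrt n\to k\in(0,\infty)$. For $\beta_j=2\tau n^{1/\gamma}1\{j\le s\}$, we have $R_n\to0$ and $P(\hat M=\mathcal A)\to1$. However, for $u=\alpha^*_{\mathcal A}$,*
$$\frac{\sqrt n\,u^T(\hat\alpha-\alpha^*)_{\mathcal A}}{\sigma_{\mathcal A}(u)}\to_dN(b_0k,1),\qquad b_0=\frac{h_0-h_1}{2h_0\sqrt{h_1}}>0 .$$

**Proof of Theorem 2.** In both parts $T=\mathcal A=\{1,\dots,s\}$ and $\alpha^\circ(\mathcal A)=\alpha^*$, and Steps 1 and 2 apply.

For part 1, the window $[\tau n^{1/(3\gamma)},\tau n^{2/(5\gamma)}]$ starts at $\beta_j$ and has length at least $\tau\log n/(15\gamma)$. This exceeds $\nu/(s\sqrt n)$ for all sufficiently small constants $\nu>0$. Given $D$, with probability tending to one, $\sqrt n(\hat\beta-\beta)_T$ is centred normal with covariance between $cI$ and $CI$. By Bonferroni's inequality, some $\hat\beta_j$ with $j\le s$ lies in the window with probability at least $c\nu-C\nu^2-o(1)$. We fix $\nu$ so that $c\nu-C\nu^2>0$. For such a $j$,

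$$2n^{-2/5}\le\lambda_1\hat w_j/n\le2n^{-1/3}.\tag{13}$$

Let $g_j(\alpha)=n^{-1}\partial_j\ell_n(\alpha)=\mathbb P_n[X_j\{\phi'(X^T\alpha)-A\}]$, for $\alpha$ supported on $\mathcal A$. By (3), all $g_j$ with $j\le s$ are $1$-Lipschitz with probability tending to one.

When $\alpha_j=0$, the function $\phi'(X^T\alpha)$ is a mixture of indicators of half-spaces in the other $s-1$ covariates. Half-spaces form a class of VC dimension at most $s$, and those covariates are independent of $X_j$. Given them, Dudley's entropy bound (Vershynin, 2018, Sections 8.1 and 8.3) shows that $\sup_{\alpha_j=0}|\mathbb P_nX_j\phi'(X^T\alpha)|$ has mean at most $C\sqrt{s/n}$. This supremum is $n^{-1/2}$-Lipschitz in the Gaussian vector $(X_{ij})_{i\le n}$, so Gaussian concentration makes the rate uniform in $j\le s$. Since $E(X_jA)=h_0/\sqrt s$, we get

$$\max_{j\le s}\ \sup_{\alpha_j=0}|g_j(\alpha)+h_0/\sqrt s|=O_p(\sqrt{s/n})=o_p(s^{-1/2}).$$

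Now take $j$ satisfying (13). Optimality gives $|g_j(\hat\alpha)|\le2n^{-1/3}+2\lambda_2|\hat\alpha_j|/n$, and $n^{-1/3}=o(s^{-1/2})$. The Lipschitz property therefore forces $|\hat\alpha_j|\ge c/\sqrt s\ge n^{-2/5}$. This handles every $M$ that omits $j$.

Because $\hat\alpha_j\ne0$, optimality also gives $|g_j(\hat\alpha)|\ge2n^{-2/5}$. If $j\in M$, then $g_j\{\tilde\alpha(M)\}=0$, so again $\|\hat\alpha-\tilde\alpha(M)\|\ge n^{-2/5}$.

When $s=1$, we have $\tilde\alpha(\mathcal A)-\alpha^*=O_p(n^{-1/2})$. The standardized error of $\hat\alpha_1$ thus diverges on an event on which $\hat M=\{1\}$ and whose probability is bounded away from zero.

For part 2, $R_n\le s/n$, and (6) gives both $P(\hat M=\mathcal A)\to1$ and (11). By (5), it suffices to study $\tilde\theta$.

Rotate $X_{\mathcal A}$ so that its first coordinate is $U=X^T\alpha^*$. Then $H_{\mathcal A}=V_{\mathcal A}=\operatorname{diag}(h_1,h_0,\dots,h_0)$, and the standardized error is $\sqrt n\,\tilde\theta_1+o_p(1)$. Expand the first score equation, using (4) and $\max_i|U_i|=O_p(\sqrt{\log n})$ for the remainder:

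$$\tilde\theta_1=q_1-[\{\nabla^2L(0)-I\}\tilde\theta]_1-\tfrac12\tilde\theta^TB_n\tilde\theta+o_p(s/n),\qquad B_n=h_1^{-1/2}\mathbb P_n\{U\phi'''(U)WW^T\}.$$

Given the covariates, $q$ is centred with covariance $\nabla^2L(0)/n$. By (3) and (5), the second term is therefore $O_p\{\sqrt s/n+(s/n)^{3/2}\}=o_p(n^{-1/2})$.

Since $U\phi'''(U)$ is bounded, (3) gives $\|B_n-EB_n\|\to_p0$. The matrix $EB_n$ is bounded and diagonal, and all its diagonal entries after the first equal $-2b_0$. Finally, $E\|q\|^2=s/n$, $\operatorname{Var}\|q\|^2\le Cs/n^2$ and $q_1^2=O_p(1/n)$. Thus

$$\sqrt n\,\tilde\theta_1=\sqrt n\,q_1+b_0s/\sqrt n+o_p(1),$$

and $\sqrt n\,q_1\to_dN(0,1)$. $\square$

## 3 Numerical example

The numbers below are evaluations of limiting formulas, not simulation results. Covariates and errors are independent standard normal variables, and the propensity score is logistic with coefficient $\alpha^*$.

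*An instrument.* Take $p=2$, $\alpha^*=(1,1)$ and $\beta=(1,0)$, with the tuning of Baldé (2023). By Theorem 1 and Stein's identity, $\hat\alpha_1$ converges to the solution of $xh(x)=h(\sqrt2)$. The function $xh(x)=E\{U\phi'(xU)\}$ is strictly increasing, and $h(\sqrt2)<h(1)$. The solution is therefore below one; it is about $0.84$. This is the attenuation described by Gail et al. (1984). It shows that the centre $\alpha^*_{\mathcal A}$ in Baldé (2023, Theorem 1) cannot in general be read as the data-generating coefficient when instruments are present.

*A borderline confounder.* Take $p=1$, $\alpha^*_1=1$, $\beta_1=\tau$ and $\lambda_2=0$, with $n\tau^2\to\infty$. Let $v^2$ be the limiting variance of $\sqrt n(\hat\beta_1-\tau)$. Then $Z=\sqrt n(\hat\beta_1-\tau)/v$ is asymptotically standard normal and independent of $D$. Up to an event of vanishing probability, the covariate is retained exactly when $Z>0$.

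Suppose that $\sqrt n\,\tau\log n/(2v\gamma)\to k<\infty$. The scaled penalty

$$\lambda_1\hat w_1/\sqrt n=2\sqrt n\,\{1+vZ/(\sqrt n\tau)\}^{-\gamma}$$

diverges when $0<Z<k$ and vanishes when $Z>k$. Given retention, the coverage of $\hat\alpha_1\pm1.96(nh_1)^{-1/2}$ therefore tends to $1.9\{1-\Phi(k)\}$.

*Many confounders.* In part 2 of Theorem 2, $h_0\approx0.207$, $h_1\approx0.144$ and $b_0\approx0.40$. The limiting coverage is $\Phi(1.96-b_0k)-\Phi(-1.96-b_0k)$.

**Table 1.** Limiting conditional coverage of nominal 95% intervals. Theorem 1 corresponds to $k=0$.

| $k$ | 0 | 0.25 | 1 | 3 | 5 |
|---|---|---|---|---|---|
| Borderline confounder | 0.95 | 0.76 | 0.30 | 0.00 | 0.00 |
| Many confounders | 0.95 | 0.95 | 0.93 | 0.78 | 0.49 |

A large exponent alone does not explain the column $k=0$. Suppose that selection instead thresholded the logistic estimate, with $p=1$ and $\alpha_1^*=\tau\to0$. Given retention, its standardized error would have a half-normal limit. Selecting through the outcome removes this distortion.

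## 4 Discussion

Theorem 1 extends the oracle property of GOAL to growing dimension, misspecified propensity models and arbitrarily weak confounders. Under (2), ordinary sandwich intervals for $\alpha^\circ(\hat M)$ are uniformly valid after selection, without sample splitting. Theorem 2 shows that (2) is necessary for uniform oracle equivalence, so no fixed $\gamma$ has this property. One can keep $\gamma$ fixed by resetting the weights in $\hat M$ to zero. Then (11) is trivial, and the condition on $R_n$ is not needed.

Our tail assumptions are stronger than the moment conditions used in fixed dimension, and we do not know whether the factor $(\log n)^5$ is necessary. The independence argument uses a correct linear outcome mean and a nonrandom threshold $\tau$. Finally, the results concern propensity score coefficients. Discarding weak confounders can still bias a treatment effect estimate, so they do not give uniform inference for that effect (see Moosavi et al., 2021).

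## Data availability

This work is theoretical and uses no data.

## References

Baldé, I., 2023. The oracle property of the generalized outcome adaptive lasso. arXiv:2310.00250.

Baldé, I., Yang, A. Y., Lefebvre, G., 2023. Reader reaction to "Outcome-adaptive lasso: Variable selection for causal inference" by Shortreed and Ertefaie (2017). Biometrics 79, 514–520.

Berk, R., Brown, L., Buja, A., Zhang, K., Zhao, L., 2013. Valid post-selection inference. Annals of Statistics 41, 802–837.

Chernozhukov, V., Chetverikov, D., Koike, Y., 2023. Nearly optimal central limit theorem and bootstrap approximations in high dimensions. Annals of Applied Probability 33, 2374–2425.

Dai, J. Y., Kooperberg, C., LeBlanc, M., Prentice, R. L., 2012. Two-stage testing procedures with independent filtering for genome-wide gene-environment interaction. Biometrika 99, 929–944.

Gail, M. H., Wieand, S., Piantadosi, S., 1984. Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. Biometrika 71, 431–444.

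Götze, F., 1991. On the rate of convergence in the multivariate CLT. Annals of Probability 19, 724–739.

Leeb, H., Pötscher, B. M., 2006. Can one estimate the conditional distribution of post-model-selection estimators? Annals of Statistics 34, 2554–2591.

Moosavi, N., Häggström, J., de Luna, X., 2021. The costs and benefits of uniformly valid causal inference with high-dimensional nuisance parameters. arXiv:2105.02071.

Nakashima, S., Okazaki, A., Kawano, S., 2026. Outcome-adaptive lasso with a mixed-effects model under partial interference. arXiv:2608.16365.

Pötscher, B. M., Schneider, U., 2009. On the distribution of the adaptive LASSO estimator. Journal of Statistical Planning and Inference 139, 2775–2790.

Shortreed, S. M., Ertefaie, A., 2017. Outcome-adaptive lasso: Variable selection for causal inference. Biometrics 73, 1111–1122.

Tang, D., Kong, D., Pan, W., Wang, L., 2023. Ultra-high dimensional variable selection for doubly robust causal inference. Biometrics 79, 903–914.

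Tao, T., Vu, V., 2006. Additive Combinatorics. Cambridge University Press.

Vershynin, R., 2012. Introduction to the non-asymptotic analysis of random matrices. In: Compressed Sensing: Theory and Applications. Cambridge University Press, 210–268.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

White, H., 1982. Maximum likelihood estimation of misspecified models. Econometrica 50, 1–25.

Zou, H., Zhang, H. H., 2009. On the adaptive elastic-net with a diverging number of parameters. Annals of Statistics 37, 1733–1751.
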